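# ON STOCHASTIC APPROXIMATION WITH TIME VARYING OBSERVATIONS: DRIFT THRESHOLDS IN ONE, FINITELY MANY AND INFINITELY MANY DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Robbins and Monro [11] locate the root of an unknown regression function by the recurrence

$$X_{n+1}=X_n-a_nY_n, \tag{1.1}$$

where $Y_n$ is a noisy value of the function at $X_n$. When the function and its root $\theta_n$ change with $n$, as in Dupač [6], the aim is to make $X_n-\theta_n$ tend to zero. Watanabe [15] dropped uniqueness of the root and asked for a restoring force only outside a shrinking ball about $\theta_n$. He proved mean square and almost sure convergence on the line (his Theorem 3.1) and in a Hilbert space $H$ (his Theorem 4.1). The hypotheses of the latter force $\sum\|\theta_{n+1}-\theta_n\|<\infty$, so the root must converge.

In this paper we ask how fast the root may move when every procedure is permitted. Suppose that the restoring force is at least $\rho_n$ outside the ball of radius $\varepsilon_n$ about $\theta_n$, that the regression function has norm at most $\kappa_n\rho_n$, and that the noise has conditional variance at most $v_n\rho_n^2$, where $\kappa_n,v_n\ge1$. The root and the function may be random and may depend on the past. The steps of the root are at most $d_n$ in $L^4$. These five sequences are known. Put

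$$K_n=\begin{cases}v_n,&\dim H=1,\\ \kappa_nv_n^{1/4}+v_n,&2\le\dim H<\infty,\\ \kappa_n^2+v_n,&\dim H=\infty.\end{cases} \tag{1.2}$$

Assume that $\kappa_n,v_n,d_n,\varepsilon_n$ change by bounded factors on each $[n,2n]$, that $d_n,\varepsilon_n\to0$, and that $\inf nd_n>0$. If $2\le\dim H<\infty$, assume also, for necessity only, that $\varepsilon_n\ge\min(d_nK_n^{4/5},d_n^{1/5})$. We prove that

> *some procedure achieves $\mathrm E\|X_n-\theta_n\|^2\to0$ throughout this class if and only if $d_nK_n\to0$.*

The root mean square error is then $O(d_nK_n+\varepsilon_n)$, and the term $d_nK_n$ cannot be improved. If the steps of the root are surely at most $d_n$ and $d_nK_n\log n\to0$, we also obtain almost sure convergence. We do not claim that this logarithm is necessary.

Uosaki [14] and Ruppert [12] treat trends whose form is partly known. For unknown trends, Belitser and Serra [1] bound the error of (1.1) under a linear restoring force, and Cutler, Drusvyatskiy and Harchaoui [5] treat gradients of strongly convex functions. Hadiji, Sachs and Guzmán [8] study variational inequalities without noise. Khodadadian [9] treats affine maps, with matching lower bounds in scalar Gaussian models. We know of no earlier necessary and sufficient condition for the present class.

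The main case is $2\le\dim H<\infty$. There (1.1) requires $d_n\kappa_n^2\to0$, whatever the scalar gains (§ 5). Hence no refinement of its analysis can reach the threshold, and a different procedure is needed. That finite dimension helps when the hidden point is fixed is familiar from cutting plane methods; see [10] and recently [4], [7].

Our observation points adapt the Steiner point method of Bubeck, Klartag, Lee, Li and Sellke [3] and of Sellke [13]. We also borrow the zooming of Brockett and Liberzon [2], and the majority rule and the orthogonal resisting construction of Nemirovsky and Yudin [10]. The new ingredients are a transport of the weights that lets the Steiner point tolerate noise, and a lower bound with the same factor $v_n^{1/4}$.

Section 2 contains the assumptions and three lemmas. Section 3 treats $R^m$, $m\ge2$. Section 4 treats a general $H$ and settles dimensions one and infinity. Section 5 gives applications, including the comparison with [15].

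## § 2. Preliminaries.

Let $H\ne\{0\}$ be a real separable Hilbert space. We write $B(x,r)$ for a closed ball and $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and we read $x/\|x\|$ as $0$ when $x=0$. The function

$$U(x)=(1+\|x\|^2)^{1/2}$$

has gradient and Hessian of norm at most one. Positive constants $C,c$ may change from line to line. They may depend on the dimension, when it is finite, and on the constants in Assumption II.

A *procedure* chooses $X_n\in H$ as a Borel function of $Y_1,\dots,Y_{n-1}$. Thus $X_n$ is both the estimate and the point of observation. Let $\rho_n,d_n>0$, $\kappa_n,v_n\ge1$ and $\varepsilon_n\ge0$ be given. An *environment* consists of a filtration $\{\mathcal F_n\}$ and random elements $\theta_n,Y_n$ of $H$ satisfying the following.

ASSUMPTION I. $\theta_n$ is $\mathcal F_n$-measurable, $Y_n$ is $\mathcal F_{n+1}$-measurable, and, with $M_n=\mathrm E[Y_n|\mathcal F_n]$,

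(i) $(X_n-\theta_n,M_n)\ge\rho_n\|X_n-\theta_n\|$ whenever $\|X_n-\theta_n\|>\varepsilon_n$,

(ii) $\|M_n\|\le\kappa_n\rho_n$,

(iii) $\mathrm E[\|Y_n-M_n\|^2|\mathcal F_n]\le v_n\rho_n^2$,

(iv) $\mathrm E\|\theta_1\|^4<\infty$ and $\mathrm E\|\theta_{n+1}-\theta_n\|^4\le d_n^4$.

We say that the drift is *bounded* if $\|\theta_{n+1}-\theta_n\|\le d_n$ a.s., as happens for deterministic roots. The next assumption is used only where stated.

ASSUMPTION II. Each of the sequences $u=\kappa,v,d,\varepsilon$ satisfies $C^{-1}u_n\le u_k\le Cu_n$ for $n\le k\le2n$. Moreover $d_n\to0$, $\varepsilon_n\to0$ and $\inf nd_n>0$.

Our procedures first damp the observations.

LEMMA 1. *Let $L_n\ge v_n$, and let $L_n\ge\kappa_n$ unless $\dim H=1$. Put*

$$Z_n=\frac{-3Y_n}{\rho_n+\|Y_n\|/(4L_n)},\qquad \mu_n=\mathrm E[Z_n|\mathcal F_n],\qquad \xi_n=Z_n-\mu_n .$$

*Then $\|Z_n\|\le12L_n$, $\|\mu_n\|\le4\kappa_n$, $\mathrm E[\|\xi_n\|^2|\mathcal F_n]\le9v_n$, and*

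$$(\mu_n,\theta_n-X_n)\ge\|\theta_n-X_n\|\quad\text{if }\|\theta_n-X_n\|>\varepsilon_n. \tag{2.1}$$

PROOF. Take $\rho_n=1$, condition on $\mathcal F_n$, and drop the index. The function $\omega(y)=(1+\|y\|/4L)^{-1}$ is $(1/4L)$-Lipschitz. The map $y\mapsto\omega(y)y$ is $1$-Lipschitz and bounded by $4L$, which gives the bounds on $Z$ and $\xi$. Also

$$-\mu/3=\mathrm E[\omega(Y)]M+\mathrm E[(\omega(Y)-\omega(M))(Y-M)].$$

The last term has norm at most $v/4L\le1/4$, so $\|\mu\|\le4\kappa$.

If $\|X-\theta\|>\varepsilon$, let $z\ge1$ be the component of $M$ along $X-\theta$. Then $\|M\|\le Lz$, and Jensen's inequality gives $\mathrm E\omega(Y)\ge(5/4+z/4)^{-1}\ge2/(3z)$. The component of $\mu$ along $\theta-X$ is therefore at least $3(2/3-1/4)>1$. ∎

For an interval of times $I=[n,n')$ put

$$D(I)=\max_I\varepsilon_t+\Big\{\sum_Id_t\cdot\sum_Id_t^{-1}\|\theta_{t+1}-\theta_t\|^2\Big\}^{1/2}.$$

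This increases with $I$. By the Cauchy–Schwarz and Minkowski inequalities,

$$\sum_I\|\theta_{t+1}-\theta_t\|\le D(I),\qquad \|D(I)\|_4\le\max_I\varepsilon_t+\sum_Id_t . \tag{2.2}$$

For bounded drift the second bound holds for $D(I)$ itself.

Put $r_0=500$. A *test* on $I$ observes at points of $B(0,4r_0)$ and then announces either "far" or a point $u\in B(0,3r_0)$. Let $\vartheta$ be an $\mathcal F_n$-measurable reference point. The announcement "far" is *correct* if $\|\vartheta\|>r_0$, and the announcement $u$ is correct if $\|u-\vartheta\|\le10$. Put

$$\Delta=\max\Big\{D(I),\ \max_{n\le t\le n'}\|\theta_t-\vartheta\|\Big\}, \tag{2.3}$$

and call $I$ *calm* if $\Delta\le10^{-6}(1+\|\vartheta\|)$. On a calm interval,

$$\Delta\le\frac1{100}\ \text{ if }\|\vartheta\|\le r_0;\qquad \Delta\le\frac{\|\vartheta-x\|}{100}\ \text{ if }\|x\|\le4r_0,\ \|\vartheta-x\|\ge3 . \tag{2.4}$$

A test is *reliable* if, for all $\mathcal F_n$-measurable $\vartheta$ and $\varepsilon_t$, conditions (i)–(iii) on $I$ imply

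$$\mathrm P[\,I\text{ is calm and the announcement is incorrect}\mid\mathcal F_n]\le1/100.$$

Conditions (i)–(iii) survive a change of the origin and unit of length for $X_t,\theta_t,\varepsilon_t$, with the observations left unchanged. A reliable test may therefore be run with any origin and unit determined by the past.

LEMMA 2. *Let $n_1<n_2<\cdots$. Suppose that $I_j=[n_j,n_{j+1})$ is divided into $k_j\ge12$ intervals, each carrying a reliable test. Put $\delta_j=\max_{I_j}\varepsilon_t+\sum_{I_j}d_t$. Then there is a procedure such that, in every environment, some non-negative $W_j\in L^2$ satisfy*

$$\max_{n\in I_j}\|X_n-\theta_n\|\le5W_j+D(I_j), \tag{2.5}$$

$$\|W_{j+1}\|_2\le\tfrac34\|W_j\|_2+C(\delta_j+\delta_{j+1}). \tag{2.6}$$

*If also $k_j\ge\log j$ and the drift is bounded, then almost surely $W_{j+1}\le\frac34W_j+C(\delta_j+\delta_{j+1})$ for all large $j$.*

PROOF. Observe at $0$ before time $n_1$. We keep a centre $o_j$ and a radius $r_j$, starting from $o_1=0$, $r_1=\delta_1$. On $I_j$ run the $k_j$ tests with origin $o_j$ and unit $r_j/r_0$.

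If some announced point has more than $k_j/2$ announced points within $20$ units of it, let $o_{j+1}$ be the first such point and put $r'=r_j/4$. Otherwise put $o_{j+1}=o_j$ and $r'=4r_j$. In both cases $r_{j+1}=\max(r',\delta_{j+1})$.

Take $\vartheta=\theta_{n_j}$ and write $D_j=D(I_j)$, $e_j=\|o_j-\vartheta\|$, and

$$W_j=r_j+16e_j^2/r_j,\qquad W'=r'+16\|o_{j+1}-\vartheta\|^2/r' .$$

Since $W_j\ge\max(r_j,8e_j)$, (2.5) holds. In all cases $W'\le4r_j+64(e_j+3r_j)^2/r_j\le1200W_j$.

Suppose that more than half of the announcements are correct. If a point is selected, it lies within $20$ units of a correct point, hence within $r_j/16$ of $\vartheta$. Then $W'\le r_j/2$. If no point is selected, some "far" is correct, so $e_j>r_j$ and $W'\le8e_j^2/r_j$. Either way $W'\le W_j/2$.

If one of the $k_j$ intervals is not calm, then $r_j+e_j\le CD_j$, and so $W_j\le CD_j^2/\delta_j$. Let $E_j$ be the event that at least half of the intervals are calm with an incorrect announcement. Successive conditioning gives

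$$\mathrm P[E_j|\mathcal F_{n_j}]\le2^{k_j}100^{-k_j/2}=5^{-k_j}.$$

Using $(x+y)^2\le\frac54x^2+5y^2$, we obtain

$$W_{j+1}\le\tfrac54W'+320D_j^2/\delta_j+\delta_{j+1}\le\big(\tfrac58+1500\cdot1_{E_j}\big)W_j+CD_j^2/\delta_j+\delta_{j+1}.$$

Now $W_1\in L^2$ by (iv), $\|D_j^2\|_2\le\delta_j^2$ by (2.2), and $1500\cdot5^{-6}<1/8$. This proves (2.6). The last assertion follows from the Borel–Cantelli lemma. ∎

On $R^m$ let $\gamma$ be the probability density proportional to $e^{-U}$.

LEMMA 3. *For $q\in R^m$ and $\|g\|\le1/2$, define $\lambda=\lambda(q,g)>0$ by*

$$\int_0^\lambda\gamma(q-sg)\,ds=\gamma(q).$$

*Then $1/2\le\lambda\le2$, $\lambda(q,0)=1$, and $|\lambda(q,g)-\lambda(q,g')|\le C\|g-g'\|$. The map $q\mapsto p=q-\lambda(q,g)g$ is a diffeomorphism of $R^m$ with Jacobian at most $\exp(C\|g\|^2)$, and*

$$\gamma(p)\,dp=\{1+(g,\nabla U(q))\}\gamma(q)\,dq,\qquad\int\lambda(q,g)\gamma(p)\,dp=1. \tag{2.7}$$

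PROOF. The ratio $\gamma(q-sg)/\gamma(q)$ lies between $e^{-s/2}$ and $e^{s/2}$. Hence $\lambda$ exists, is unique, and lies in $[1/2,2]$. The integral of this ratio has $\lambda$-derivative at least $e^{-1}$ and $g$-gradient of norm at most $2e$. The implicit function theorem gives smoothness and the Lipschitz bound.

For the rest we may assume $g\ne0$. With $\Gamma(q)=\int_0^\infty\gamma(q-sg)ds$, the definition reads $\Gamma(p)=\Gamma(q)-\gamma(q)$. The map preserves each line parallel to $g$. Differentiation along such a line shows that its derivative there, which is also its Jacobian, equals

$$j(q)=\{1+(g,\nabla U(q))\}\gamma(q)/\gamma(p)>0 .$$

Points move a bounded distance, so the map is bijective. This proves the first identity in (2.7). By Taylor's formula,

$$\log j(q)\le(g,\nabla U(q))+U(q-\lambda g)-U(q)\le|1-\lambda|\,\|g\|+2\|g\|^2\le C\|g\|^2 .$$

Finally, $p$ has mean $0$ under $\gamma(p)dp$, while $q$ has mean $g$ by integration by parts. Since $q-p=\lambda g$, the second identity follows. ∎

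## § 3. $R^m$-case.

In this section $H=R^m$, $m\ge2$, and $K_n=\kappa_nv_n^{1/4}+v_n$.

THEOREM 3.1. *Suppose that Assumption II holds.*

(1) *If $d_nK_n\to0$, there is a procedure such that, in every environment,*

$$\mathrm E\|X_n-\theta_n\|^2=O\big((d_nK_n+\varepsilon_n)^2\big).$$

(2) *If $d_nK_n\log n\to0$, there is a procedure such that, in every environment with bounded drift,*

$$\|X_n-\theta_n\|=O(d_nK_n\log n+\varepsilon_n)\quad\text{a.s. and in }L^2 .$$

REMARK. No continuity or monotonicity of the regression functions is assumed, and their shape may change arbitrarily at every step. The procedure uses integrals over $R^m$ and a net of a ball; we do not claim that it is computationally efficient.

The main step is to find, from observations in a unit ball, a half-space that separates a distant root from the centre. The normal of this half-space will be a weighted sum of the observations. The weights are chosen with hindsight, so we must show that they are little influenced by the noise.

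LEMMA 4. *For each $\pi>0$ there is $C_0=C_0(m,\pi)$ with the following property. Let $\kappa_t,v_t,d_t$ have constant values $\kappa,v,d$ on an interval of $N\ge C_0K$ times, where $K=\kappa v^{1/4}+v$. There is a rule that observes in $B(0,1)$ and returns a vector $w$ with $\|w\|\le1$ such that, for each reference point $\vartheta$ and with $\Delta$ as in (2.3),*

$$\|\vartheta\|\ge3\ \text{ and }\ \Delta\le\|\vartheta\|/100\quad\Longrightarrow\quad(w,\vartheta)\ge1-2\Delta \tag{3.1}$$

*outside an event of conditional probability at most $\pi$ given the past. Only* (i)–(iii) *are used.*

PROOF. Number the times $1,\dots,N$ and write $\langle f\rangle=\int f(p)\gamma(p)dp$. Use Lemma 1 with $L_t=K$, and put

$$\beta=\langle\|p\|+\|p\|^2\rangle,\qquad A=4(\beta+4),\qquad a=A/N,\qquad g_t=aZ_t .$$

For large $C_0$ we have $\|g_t\|\le12aK\le1/2$.

*The rule.* Start with $h_1(p)=\|p\|$. At time $t$, let $b_t$ be the lexicographically first minimizer of $\langle h_t(\cdot+b)\rangle+\|b\|$, and observe at

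$$X_t=\langle h_t(\cdot+b_t)\nabla U\rangle .$$

Then, with $p=q-\lambda(q,g_t)g_t$, define

$$h_{t+1}(p)=h_t(q+b_t)+\|b_t\|-\lambda(q,g_t)(g_t,X_t)+\|p\|^2/N. \tag{3.2}$$

Each $h_t$ is continuous, bounded below and of at most quadratic growth, so the minimizers form a non-empty compact set. The point $X_t$ is the gradient of $b\mapsto\langle h_t(\cdot+b)\rangle$ at $b_t$. Minimality therefore gives $\|X_t\|\le1$.

By (2.7), the first term of (3.2) has mean $\langle h_t(\cdot+b_t)\rangle+(g_t,X_t)$ and the third has mean $-(g_t,X_t)$. Thus $\langle h_{t+1}\rangle\le\langle h_t\rangle+\langle\|p\|^2\rangle/N$, and

$$\langle h_{N+1}\rangle\le\beta . \tag{3.3}$$

Follow the arguments in (3.2) backwards from $p_{N+1}=p$. This defines functions $p_t,\lambda_t$ of $p$ with $p_t=p_{t+1}+\lambda_tg_t+b_t$. Put

$$S_t=\sum_{s=t}^N\langle\lambda_s\rangle g_s=\langle p_t\rangle-\sum_{s=t}^Nb_s,$$

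$$Q=1+\langle\|p_1\|\rangle+\sum_{t=1}^N\|b_t\|+\frac1N\sum_{t=2}^{N+1}\langle\|p_t\|^2\rangle .$$

The rule returns $w=S_1/Q$. Clearly $\|w\|\le1$.

*The drift.* Unrolling (3.2) and using (3.3), we get

$$\sum_t\langle\lambda_t\rangle(g_t,X_t)\ge Q-1-\beta . \tag{3.4}$$

In particular $Q\le N+1+\beta$. Summation by parts and the Cauchy–Schwarz inequality give

$$\begin{aligned}\sum_t\langle\lambda_t\rangle(g_t,\theta_t-\vartheta)&=(S_1,\theta_1-\vartheta)+\sum_{t=2}^N(S_t,\theta_t-\theta_{t-1})\\&\le\Delta Q+\Delta\Big\{\sum_t\|b_t\|+\Big(\frac1N\sum_{t=2}^N\langle\|p_t\|^2\rangle\Big)^{1/2}\Big\}\le2\Delta Q .\end{aligned}$$

With $G=\sum_t\langle\lambda_t\rangle(g_t,\theta_t-X_t)$, this and (3.4) yield

$$(S_1,\vartheta)\ge G-1-\beta+(1-2\Delta)Q .$$

It remains to show that, outside a small event, the premise of (3.1) implies $G\ge1+\beta$.

*The noise.* Condition on $\mathcal F_1$ and assume $R=\|\vartheta\|\ge3$. Let $y_t=(\theta_t-X_t)/R$ if $\|\theta_t-\vartheta\|\le R/100$, and $y_t=0$ otherwise. Then $y_t$ is $\mathcal F_t$-measurable and $\|y_t\|\le2$. Put $\zeta_t=a(\xi_t,y_t)$ and $T=a\sqrt v$.

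Let $f_1$ be the probability density proportional to $(1+\|p\|)^{-m-1}$. With $p,q$ related as in (3.2), define

$$f_{t+1}(p)=f_t(q+b_t)\exp\{-\lambda(q,g_t)(g_t,y_t)/T\},\qquad F_t=\int f_t(p)\,dp .$$

The probability measure $\nu_t(dq)=f_t(q+b_t)dq/F_t$ is $\mathcal F_t$-measurable. So is $\bar\lambda_t=\int\lambda(q,a\mu_t)\nu_t(dq)$.

Assume the premise of (3.1). Then $\|y_t\|\ge1/2$ and $\|\theta_t-X_t\|>\varepsilon_t$, so $(\mu_t,y_t)\ge1/2$ by (2.1). Lemma 3 gives

$$-\lambda(q,g_t)(g_t,y_t)\le-a/4-\lambda(q,a\mu_t)\zeta_t+Ca^2\|\xi_t\|^2 .$$

As $q$ varies, $\lambda(q,a\mu_t)$ stays in an interval of length $Ca\kappa$. Hoeffding's lemma, applied to $\nu_t$ with $\zeta_t$ held fixed, gives

$$T\log\int e^{-\lambda(q,a\mu_t)\zeta_t/T}\nu_t(dq)\le-\bar\lambda_t\zeta_t+Ca^2\kappa^2\zeta_t^2/T .$$

Change variables from $p$ to $q$ in $F_{t+1}$ and use the Jacobian bound. We find

$$T\log\frac{F_{t+1}}{F_t}\le-\frac a4-\bar\lambda_t\zeta_t+e_t,\qquad e_t=C\Big(T\|g_t\|^2+a^2\|\xi_t\|^2+\frac{a^2\kappa^2\zeta_t^2}{T}\Big). \tag{3.5}$$

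The following moment bounds do not use the premise. Since $\kappa^2\sqrt v\le K^2$, $v\le K$ and $aK\le1$,

$$\mathrm Ee_t\le C(a^3\kappa^2\sqrt v+a^3v^{3/2}+a^2v)\le Ca^2K .$$

This is where the exponent $1/4$ enters. The $\bar\lambda_t\zeta_t$ are martingale differences with variances at most $Ca^2K$, and $Na^2K\le A^2/C_0$. Hence, outside an event of probability $CA^2/C_0\le\pi$, both $\sum e_t$ and $|\sum\bar\lambda_t\zeta_t|$ are at most one. In that case the premise and (3.5) give

$$T\log F_{N+1}\le-A/4+2 .$$

On the other hand, $f_{N+1}(p)=f_1(p_1)\exp\{-\sum\lambda_t(g_t,y_t)/T\}$. Two applications of Jensen's inequality give

$$\log F_{N+1}\ge\langle\log(f_{N+1}/\gamma)\rangle\ge-C-(m+1)\log Q-\frac G{RT}.$$

We have $T\le A/\sqrt N$, $Q\le N+1+\beta$ and $N\ge C_0$. Thus $T\{C+(m+1)\log Q\}\le1$ for large $C_0$. It follows that $G/R\ge A/4-3=1+\beta$. ∎

PROOF OF THEOREM 3.1. *Step 1: a reliable test of length $O(K)$ for constant parameters.* Let $\mathcal N$ be a finite $1/4$-net of $B(0,2r_0)$. For each $x\in\mathcal N$ in turn, run the rule of Lemma 4 with origin $x$ and $\pi=1/(100|\mathcal N|)$. Let $w_x$ be the result.

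Call $u\in B(0,r_0)$ *compatible* if $(w_x,u-x)\ge1/2$ for all $x\in\mathcal N$ with $\|u-x\|>3$. The compatible points form a compact set. Announce its lexicographically first point, or "far" if it is empty.

By (2.4) and Lemma 4, outside an event of conditional probability $1/100$, calmness implies

$$(w_x,\vartheta-x)\ge1-2\Delta\qquad\text{for all }x\in\mathcal N\text{ with }\|\vartheta-x\|\ge3 .$$

If $\|\vartheta\|\le r_0$, then $\vartheta$ is compatible. So an announcement "far" is correct.

Suppose that a compatible $u$ has $l=\|\vartheta-u\|>10$. Put $z=u+(4/l)(\vartheta-u)$ and choose $x\in\mathcal N$ within $1/4$ of $z$. Both $u$ and $\vartheta$ are farther than $3$ from $x$, and $\Delta\le l/100$ by (2.4). Hence

$$\tfrac14\ge(w_x,z-x)\ge\tfrac12(1-4/l)+(4/l)(1-2\Delta)\ge\tfrac12-\tfrac8{100},$$

a contradiction. The test is reliable.

*Step 2: the stages.* Put $k_j=12$ for (1) and $k_j=\lceil12+\log n_j\rceil$ for (2). In the stage starting at $n_j$, replace $\kappa_t,v_t,d_t$ by their maxima over $[n_j,2n_j]$, and let $I_j$ consist of $k_j$ consecutive tests.

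Since $\inf nd_n>0$, the hypotheses give $|I_j|\le Ck_jK_{n_j}=o(n_j)$. So $n_{j+1}/n_j\to1$, and the replacement is legitimate if $n_1$ is large.

The number $\delta_j$ of Lemma 2 is comparable with $\varepsilon_n+k_jd_nK_n$ for $n\in I_j$. By Assumption II,

$$\delta_i\le C(n_j/n_i)^C\delta_j\le C'(1.1)^{j-i}\delta_j\qquad(i\le j).$$

Iterating (2.6) therefore gives $\|W_j\|_2=O(\delta_j)$. In case (2), the pathwise inequality gives $W_j=O(\delta_j)$ a.s. in the same way. Now apply (2.5) and (2.2). ∎

We turn to the converse.

THEOREM 3.2. *Suppose that Assumption II holds and that*

$$\varepsilon_n\ge\min(d_nK_n^{4/5},d_n^{1/5})\quad\text{for all large }n. \tag{3.6}$$

*Then there is $c>0$ such that every procedure has an environment in which*

$$\mathrm P\big[\|X_n-\theta_n\|\ge c\min(1,d_nK_n)\big]\ge1/8 \tag{3.7}$$

*for some $n\in[5^i,5^{i+1})$, for every large $i$.*

PROOF. Say that the environment *rests* if the root stays fixed and $V_t=-Y_t/\rho_t$ is the unit vector from $X_t$ to $\theta_t$. This satisfies Assumption I. The environment rests whenever nothing else is specified.

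We work on one window $[n,5n)$, $n=5^i$, conditionally on everything before it. Number its times from $1$ and put the origin at the current root. Let $\kappa,v,d$ be the minima of the parameters over the window, let $K$ be formed from them, and put

$$N=\lfloor\min(K,1/d,n)\rfloor .$$

For large $i$, Assumption II gives $N\ge1$ and $Nd\ge c\min(1,d_tK_t)$ throughout the window. It suffices to produce an error of at least $cNd$, with probability $1/8$, at a fixed time $t\le2N$. Let $e$ be a unit vector, $\sigma$ an independent fair sign, and $\Lambda$ a large constant.

*Case 1: $N\le\Lambda v$.* Put $l=\min(N,\lceil v/2\rceil)$, so that $l\ge N/2\Lambda$. For $t\le l+1$ let $\theta_t^\pm=\pm(t-1)de$, and let $e_t^\pm$ be the unit vector from $X_t$ to $\theta_t^\pm$. Define

$$\theta_t=\theta_t^\sigma,\qquad V_t=\tfrac12(e_t^++e_t^-)+\tfrac12\sqrt v\,\chi_t(e_t^+-e_t^-),$$

where, given $\sigma$, the $\chi_t$ are independent signs with mean $\sigma/\sqrt v$. Then $V_t$ has conditional mean $e_t^\sigma$ and conditional variance at most $v$.

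The point $X_{l+1}$ is a function of $\chi_2,\dots,\chi_l$. The two laws of these signs have squared Hellinger affinity $(1-1/v)^{l-1}\ge1/2$. Every guess of $\sigma$ errs with probability at least a quarter of the squared affinity. Hence $\|X_{l+1}-\theta_{l+1}\|\ge ld$ with probability at least $1/8$.

*Case 2: $N>\Lambda v$.* Now $N$ is large and $\kappa v^{1/4}\ge N/2$. We shall construct one sequence of observations that is admissible for two different roots. With a small constant $c_0\le1$, put

$$a=c_0Nd,\qquad\eta=aN^{-1/5},\qquad\delta=64av^{1/4}/N .$$

Then $\delta\le\eta/10$, and $\eta\le\varepsilon_t$ by (3.6). Suppose first that $v\ge576$. Put $k=12/\sqrt v\le1/2$ and $\tau^2=\delta^2/k$.

*Moves.* Let a hidden point $u$ have the normal law $\mathrm N(\bar u,\tau^2I)$. A *move* draws a *signal* $s=u+\mathrm N(0,\tau^2(1-k)k^{-1}I)$, with fresh noise, and replaces $(\bar u,u)$ by

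$$\bar u'=\bar u+k(s-\bar u),\qquad u'=\bar u'+(1-k)^{-1/2}(u-\bar u').$$

By Bayes' formula, $u'$ has law $\mathrm N(\bar u',\tau^2I)$ given the signal. Moreover

$$s-\bar u\sim\mathrm N(0,\delta^2k^{-2}I),\qquad\bar u'-\bar u\sim\mathrm N(0,\delta^2I),\qquad\|u'-u\|\le k\|u'-\bar u'\| . \tag{3.8}$$

Start with independent $u^+,u^-$ and $\bar u^\pm=0$. We shall decide when to make moves from the signals alone. By induction, given all signals so far, the points $u^\pm$ remain independent with laws $\mathrm N(\bar u^\pm,\tau^2I)$.

*The observations.* For $t\le N$ put $\theta_t^\pm=(t-1)u^\pm/N$ and $V_t=-2X_t/\|X_t\|$. For $N<t\le2N$, given $x=X_t$, do the following.

(a) Translate $(\bar u^\pm,u^\pm)$ by $\pm ae/N$.

(b) Move both pairs repeatedly until the segment $[\bar u^+,\bar u^-]$ is at distance at least $\delta$ from $x$. Then put $\theta_t^\pm=u^\pm$.

(c) Write $\bar u^\pm-x=r^\pm e^\pm$ with $r^\pm>0$ and unit vectors $e^\pm$. Make one more move of each pair, with signals $s^\pm$. Using the values of $\bar u^\pm$ before this move, put

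$$b=\frac{8(e^++e^-)}{\|e^++e^-\|^2},\qquad V_t=b-\sum_\pm\frac{(b,s^\pm-\bar u^\pm)}{r^\pm}\,e^\pm . \tag{3.9}$$

Each repetition in (b) succeeds with probability at least $p_0=\mathrm P[\mathrm N(0,1)\ge1]^2$. Indeed, since $m\ge2$, there is a unit normal to the segment whose inner product with $\bar u^\pm-x$ is non-negative. It suffices that both ends advance by $\delta$ along this normal.

The point $x+r^+r^-(e^++e^-)/(r^++r^-)$ lies on the segment. Hence

$$\|b\|\le8\min(r^+,r^-)/\delta,\qquad(b,e^\pm)=4 . \tag{3.10}$$

Take $\theta_t=\theta_t^\sigma$. Let $\mathcal F_t$ contain the past before the window, $\sigma$, the initial $u^\sigma$, and all signals drawn before part (c) of step $t$. Just before $V_t$ is formed, check the $\mathcal F_t$-measurable conditions

$$\|u^\sigma-\bar u^\sigma\|^2\le\eta\delta/10,\qquad\|\bar u^+-\bar u^-\|\le3a . \tag{3.11}$$

At their first failure, the environment rests for the remainder of the window.

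*Verification of Assumption I.* Put $\omega=u^\sigma-\bar u^\sigma$. Under (3.11), $\|\omega\|\le\eta/10$. For $t\le N$, the inequality $\|\theta_t-X_t\|>\eta$ implies $\|X_t\|\ge9\|\theta_t\|$, and then

$$(V_t,\theta_t-X_t)\ge2\|X_t\|-2\|\theta_t\|\ge\|\theta_t-X_t\| .$$

Also $\|V_t\|\le2\le\kappa$, and there is no noise.

For $t>N$, the vectors $s^\sigma-u^\sigma$ and $s^{-\sigma}-\bar u^{-\sigma}$ are, given $\mathcal F_t$, independent and centred, with covariances at most $\delta^2k^{-2}I$. By (3.10), the conditional variance of $V_t$ is at most $128/k^2\le v$. Its conditional mean is

$$\bar V=b-(b,\omega)e^\sigma/r^\sigma .$$

Since $\theta_t-x=r^\sigma e^\sigma+\omega$, the terms linear in $\omega$ cancel:

$$(\bar V,\theta_t-x)=4r^\sigma-\frac{(b,\omega)(e^\sigma,\omega)}{r^\sigma}\ge4r^\sigma-\frac{8\|\omega\|^2}\delta\ge4r^\sigma-0.8\eta .$$

If $\|\theta_t-x\|>\eta$, then $r^\sigma\ge0.9\eta$ and the right side is at least $3r^\sigma\ge\|\theta_t-x\|$. This is (i).

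Next, $\|b\|\le24a/\delta$. This follows from (3.10) if $\min r^\pm\le3a$. Otherwise the angle between $e^+$ and $e^-$ is at most $60^\circ$, and $\|b\|\le8$. Therefore

$$\|\bar V\|\le32a/\delta=N/(2v^{1/4})\le\kappa ,$$

which is (ii).

By (3.8), given the earlier signals, a move displaces $u^\pm$ by at most $Ck\tau\le Ca/N$ in $L^4$. The $j$-th repetition in (b) occurs with probability at most $(1-p_0)^{j-1}$. Minkowski's inequality bounds every step of the root by $Ca/N$ in $L^4$. This gives (iv) for small $c_0$.

*The error.* Consider the construction without the stopping rule. It does not involve $\sigma$. We have

$$\eta\delta/\tau^2=\tfrac3{16}N^{4/5}v^{-3/4}\ge\tfrac3{16}N^{1/20}.$$

So the first condition of (3.11) holds for both signs at all times, except with probability $CN\exp(-cN^{1/20})$.

The difference $\bar u^+-\bar u^-$ is the sum of the translations and a martingale. The final second moment of this martingale is at most $CN\delta^2\le Ca^2/\Lambda$. By Doob's inequality, its norm stays below $a/2$ except with probability $C/\Lambda$.

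Thus, for large $\Lambda$, there is an event of probability at least $3/4$, independent of $\sigma$, on which (3.11) never fails for either sign and $\|\theta_{2N}^+-\theta_{2N}^-\|\ge a$. On this event $X_{2N}$ is the same for both signs. Hence $\|X_{2N}-\theta_{2N}\|\ge a/2$ with probability at least $3/8$.

If $v<576$, take $u^\pm=\bar u^\pm$ throughout. Let a move add an independent $\mathrm N(0,\delta^2I)$ vector, regarded as its signal, and put $V_t=b$ in (3.9). Then $\omega=0$, there is no noise, and $\delta\le Ca/N$. The same verification applies. ∎

REMARK. The environments above depend on the procedure, and in Case 2 their drift is bounded only in $L^4$. If bounded drift is required, (3.7) still holds with $c$ replaced by $c/(\log n)^2$. In Case 2 take $a=c_0Nd/(\log N)^2$, and rest instead of making a step longer than $d$. With probability close to one, every step uses $O(\log N)$ moves of length $O(a\sqrt{\log N}/N)$, so this extra rule is never invoked.

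COROLLARY 3.2.1. *Under Assumption II and* (3.6), *the following are equivalent:*

(i) *$d_nK_n\to0$;*

(ii) *some procedure has $\mathrm E\|X_n-\theta_n\|^2\to0$ in every environment;*

(iii) *some procedure has $X_n-\theta_n\to0$ in probability in every environment.*

PROOF. Theorem 3.1 shows that (i) implies (ii), which implies (iii). If (i) fails, Assumption II bounds $d_nK_n$ away from zero on infinitely many windows. Then (iii) fails by Theorem 3.2. ∎

## § 4. $H$-case.

In a general $H$ we build the test from the Robbins–Monro recurrence. No regularity of the sequences is needed for this. Put $L_n=v_n$ if $\dim H=1$, and $L_n=\kappa_n^2+v_n$ otherwise.

LEMMA 5. *There is an absolute constant $J_0$ such that every interval $I=[n,n')$ with $J=\sum_I1/L_t\ge J_0$ carries a reliable test.*

PROOF. Put $a_t=8r_0/(JL_t)$, so that $\sum_Ia_t=8r_0$. With $Z_t$ from Lemma 1, observe at

$$x_n=0,\qquad x_{t+1}=x_t+a_tZ_t .$$

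If $\|x_t\|>3r_0$ for some $t\le n'$, stop at the first such $t$, observe at $0$ for the remaining times, and announce "far". Otherwise announce $x_{n'}$. For large $J_0$ we have $16a_tL_t\le1/4$. Each step then has length at most one, and all the $x_t$ lie in $B(0,4r_0)$.

Put $w_t=\nabla U(\theta_t-X_t)$. Since $\sum a_t^2v_t\le64r_0^2/J$, the inequalities of Doob and Markov give, for large $J_0$,

$$\max_t\Big|\sum_{s=n}^ta_s(w_s,\xi_s)\Big|\le1,\qquad\sum_Ia_t^2\|\xi_t\|^2\le1 \tag{4.1}$$

with conditional probability at least $99/100$. Assume (4.1) and that $I$ is calm.

The vector $\nabla U(y)$ is the first component of the unit vector along $(y,1)\in H\times R$. Hence $\|\nabla U(\theta-x)-\nabla U(\theta)\|\le2\|x\|/U(\theta)$. For $\|x\|\le4r_0$, the function $\theta\mapsto U(\theta-x)-U(\theta)$ is therefore Lipschitz on $B(\vartheta,\Delta)$ with constant $\ell=16r_0/(1+\|\vartheta\|)$. Note that $\ell\Delta\le1/100$. Consequently

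$$f_t=U(\theta_t-x_t)-U(\theta_t)+U(\vartheta)$$

differs from $U(\vartheta-x_t)$ by at most $1/100$.

Call a step $t$ *outer* if $\|\vartheta-x_t\|\ge3$. At such a step, (2.4) gives $\|\theta_t-x_t\|>\max(2,\varepsilon_t)$. Let $z_t\ge1$ be the component of $\mu_t$ along $\theta_t-x_t$. Then $(w_t,\mu_t)\ge\frac34z_t$ and $\|\mu_t\|^2\le16L_tz_t$; in dimension one the latter follows from $z_t=|\mu_t|\le12L_t$. Taylor's formula gives

$$f_{t+1}-f_t\le-\tfrac12a_t-a_t(w_t,\xi_t)+a_t^2\|\xi_t\|^2+\ell\|\theta_{t+1}-\theta_t\| .$$

If $s,\dots,t-1$ are all outer, summation and (4.1) yield

$$\|\vartheta-x_t\|\le\|\vartheta-x_s\|+5-\tfrac12(a_s+\cdots+a_{t-1}).$$

Choose the least such $s\le t$. Either $s=n$ or $\|\vartheta-x_s\|\le4$, so

$$\|\vartheta-x_t\|\le\max\Big\{9,\ \|\vartheta\|+5-\tfrac12\sum_{i=n}^{t-1}a_i\Big\}. \tag{4.2}$$

If $\|\vartheta\|\le r_0$, this prevents stopping. So an announcement "far" is correct. If there is no stopping, then

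$$\|\vartheta-x_{n'}\|\ge\|\vartheta\|-3r_0>\|\vartheta\|+5-4r_0 ,$$

and (4.2) gives $\|\vartheta-x_{n'}\|\le9$. ∎

THEOREM 4.1. *Suppose that $\varepsilon_n\to0$ and that time can be divided into consecutive finite intervals $I_j$ with*

$$\sum_{I_j}d_n\to0,\qquad\sum_{I_j}1/L_n\ge1 .$$

*Then some procedure has $\mathrm E\|X_n-\theta_n\|^2\to0$ in every environment. If $\sum_{I_j}1/L_n\ge1+\log j$, it can be chosen so that also $\|X_n-\theta_n\|\to0$ a.s. whenever the drift is bounded.*

PROOF. Merge the intervals in groups of $\lceil13(J_0+1)\rceil$. Since $1/L_n\le1$, the $j$-th group can be cut into at least $12$ intervals satisfying Lemma 5, and into at least $12+\log j$ under the stronger hypothesis. Apply Lemma 2, in which $\delta_j\to0$. ∎

THEOREM 4.2. *Let $\dim H$ be one or infinite, let $K_n$ be given by* (1.2), *and suppose that Assumption II holds. Then the conclusions of Theorems* 3.1 *and* 3.2 *and of Corollary* 3.2.1 *hold. Condition* (3.6) *is not needed, and the environment in* (3.7) *has bounded drift.*

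PROOF. Here $L_n=K_n$, so Lemma 5 supplies a reliable test of length $O(K)$. Step 2 of the proof of Theorem 3.1 gives the upper bounds.

For the lower bound, use the windows and notation of Theorem 3.2. Case 1 applies in every dimension, and in dimension one it is the only case. So let $\dim H=\infty$ and $N>\Lambda v$. Then $\kappa^2\ge N/2$.

Put $l=\lfloor N/20\rfloor$. For $t=1,\dots,2l$, choose a unit vector $e_t$ orthogonal to $X_1,\dots,X_t,e_1,\dots,e_{t-1}$, by Gram–Schmidt from a fixed basis. Put

$$V_t=-X_t/\|X_t\|+2\sqrt{2l}\,e_t .$$

All these vectors are determined by the past before the window. We may therefore define

$$\theta_t=\frac{(t-1)d}{\sqrt{2l}}\sum_{i=1}^{2l}e_i .$$

The steps have length $d$, there is no noise, and $\|V_t\|^2\le1+8l\le\kappa^2$. Moreover

$$(V_t,\theta_t-X_t)\ge\|X_t\|-\|\theta_t\|+2\|\theta_t\|\ge\|\theta_t-X_t\| .$$

Since $X_{l+1}$ is orthogonal to $e_{l+1},\dots,e_{2l}$, its error is at least $ld/\sqrt2\ge cNd$. ∎

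## § 5. Applications.

(1) *Power laws.* Let $d_n=n^{-\alpha}$ with $0<\alpha\le1$, let $\kappa_n=n^k$ and $v_n=n^s$ with $k,s\ge0$, and let $\varepsilon_n=n^{-\alpha/5}$. Mean square tracking in every environment is possible exactly in the following ranges.

| $\dim H$ | Necessary and sufficient condition |
|---|---|
| $1$ | $\alpha>s$ |
| finite, at least $2$ | $\alpha>\max(s,\ k+s/4)$ |
| infinite | $\alpha>\max(s,\ 2k)$ |

In the same ranges, almost sure tracking is possible for bounded drift. Theorem 4.1 of [15] does not admit steps of length $n^{-\alpha}$ for any $\alpha\le1$. When the bounds on force, noise and drift are attained, Theorem 3.1 of [15] needs $\alpha>(1+s)/2$.

(2) *Scalar gains do not reach the threshold.* Let $\dim H\ge2$ and suppose that Assumption II holds. Consider (1.1) with arbitrary real gains, which may depend on the observations.

Let $Y_n$ be noiseless, of norm $\kappa_n\rho_n$, and at the angle $\arccos(1/\kappa_n)$ to $X_n-\theta_n$. Let the root then move a distance $d_n$ directly away from $X_{n+1}$. The errors $e_n=\|X_n-\theta_n\|$ satisfy

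$$e_{n+1}\ge(1-\kappa_n^{-2})^{1/2}e_n+d_n\ge e_n-\kappa_n^{-2}e_n+d_n .$$

If $e_n\to0$, summation over $[n,2n)$ gives $nd_n=o(1+n/\kappa_n^2)$. Since $\inf nd_n>0$, this forces $d_n\kappa_n^2\to0$.

For example, take $k=0.6$, $s=0.4$ and $\alpha=0.8$ in (1). Theorem 3.1 gives root mean square error $O(n^{-0.1})$ in every $R^m$, $m\ge2$. No recurrence (1.1) converges throughout this class, and in infinite dimension no procedure does.

(3) *Watanabe's local hypotheses.* In [15] the restoring force is bounded below only on a growing annulus, and linear growth is allowed. Suppose that the hypotheses of his Theorem 4.1 hold, and denote his sequences by $\varepsilon_n^*,\rho_n^*,A_n,a_n$. We take his noise condition in conditional form: the conditional variances are at most $\sigma_n^2$, with $\sum a_n^2\sigma_n^2<\infty$. The Cauchy–Schwarz inequality gives

$$\sum\|\theta_{n+1}-\theta_n\|<\infty,\qquad\sum\frac{\rho_n^{*2}}{A_n+\sigma_n^2}=\infty .$$

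Choose $R_n\uparrow\infty$ so slowly that $1\le R_n<(\varepsilon_n^*)^{-1/2}$ eventually and

$$\sum\{1+R_n^4(A_n+\sigma_n^2)/\rho_n^{*2}\}^{-1}=\infty .$$

For large $n$, conditions (i)–(iii) then hold whenever $\|X_n-\theta_n\|\le R_n$, with

$$\varepsilon_n=\sqrt{\varepsilon_n^*},\quad\rho_n=\rho_n^*/R_n,\quad\kappa_n^2=1+2A_nR_n^2/\rho_n^2,\quad v_n=1+\sigma_n^2/\rho_n^2 .$$

Put $d_n=\|\theta_{n+1}-\theta_n\|+2^{-n}$. Then $\sum d_n<\infty$ and $\sum1/L_n=\infty$, so intervals satisfying the stronger hypothesis of our Theorem 4.1 exist.

Add one rule to the procedure of Lemma 2: if $\|o_j\|+4r_j>R_{n_j}/2$, reset $(o_j,r_j)$ to $(0,1)$. Let $b=\sup\|\theta_n\|<\infty$. For large $j$ we have $\delta_j\le1$, and all observations are made within $R_n$ of $\theta_n$. Before a reset $W_j\ge(R_{n_j}/2-b)/5$, and after it $W_j\le1+16b^2$. Thus late resets only decrease $W_j$, and the inequalities of Lemma 2 hold for all large $j$.

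Both of Watanabe's conclusions therefore hold for this procedure. His hypotheses correspond to the case $\sum d_n<\infty$ of Theorem 4.1, localized in this way.
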